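\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\texttt{edge\_pushing}}
\newcommand{\np}{\texttt{entry\_pushing}}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\begin{document}

\title{Output-sensitive computation of Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of obtaining a Hessian by Automatic Differentiation. The running time of Gower and Mello's \ep\ depends on the number of intermediate nonlinear arcs, which can be quadratic in the combined size of the input and the output. We develop \np, which pushes only nonzero entries of the Hessian itself. For a tape of length $\ell$ in $n$ variables, given with a tree decomposition of width $w$, it runs in expected time $O(w\ell+w^2n+wh)$ in exact arithmetic. Here $h$ counts the entries that are nonzero at the point of evaluation, after all cancellation. No sparsity pattern is needed, and the answer is always correct. For bounded treewidth, a deterministic variant attains the optimal time $O(\ell+h)$, whereas \ep, and indeed every vertex elimination order, can require $\Omega(\ell^2)$ operations with $h=O(\ell)$. The linear bound extends, in expectation, to derivatives of every fixed order.
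\end{abstract}

\section{Introduction}

Second-order methods of nonlinear optimization ask for a new Hessian at every iterate, and large-scale solvers expect it as a list of nonzero entries. For gradients, the reverse mode of Automatic Differentiation (AD) is as fast as one could wish: a function evaluated by $\ell$ elementary operations is differentiated in time $O(\ell)$~\cite{GW}. The corresponding ideal for a Hessian with $h$ nonzero entries is $O(\ell+h)$, the time needed to read the problem and write the answer.

One family of methods assembles the Hessian from Hessian-vector products, at a cost of $O(\ell)$ each~\cite{Chr}. If there are $n$ variables, $n$ products suffice, and graph coloring reduces this number when the sparsity pattern is known~\cite{GTPW}. Musco and Ramesh~\cite{MR} recently showed that the number of products needed to recover a matrix with a given pattern is, within a factor of two, the degeneracy of the pattern.

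A second family works directly on the computational graph. Gower and Mello~\cite{GM} introduced \ep, which creates nonlinear arcs and moves them towards the independent variables. They bounded its running time by
\begin{equation}\label{eq:old}
O\Big(d^*\sum_{i=1}^{\ell}d_i^*+\ell\Big),
\end{equation}
where $d_i^*$ counts the nonlinear arcs ever incident to node $i$ and $d^*=\max_i d_i^*$. Wang, Gebremedhin and Pothen~\cite{WGP} rederived the method from the notion of live variables and added preaccumulation. Wang, Pothen and Hovland~\cite{WPH} identified it with vertex elimination on the graph of the gradient, and Petra et al.~\cite{PQLH} improved its data structures. The factor $d^*$ in (\ref{eq:old}) is a search cost, which hashing removes. The sum $\sum_i d_i^*$ counts arithmetic, and it remains. The subgraph method of Bell and Kristensen~\cite{BK} similarly pays for the total size of the subgraphs on which the gradient components depend. Neither quantity is $O(\ell+h)$, even on computational graphs of treewidth two.

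Our main result, Theorem~\ref{thm:main}, is an algorithm with expected running time
\begin{equation}\label{eq:new}
O(w\ell+w^2n+wh),
\end{equation}
where $w$ is the width of a tree decomposition of the computational graph. For bounded treewidth we obtain $O(\ell+h)$ deterministically, without being given a decomposition. To our knowledge, this bound was not previously available for that class of programs. The class includes, for instance, time-stepping programs with bounded working storage that read new independent variables at each step. On such programs the gain over (\ref{eq:old}) can be a factor of order $\ell^2$, and the gain over the best vertex elimination order can be of order $\ell$. For large $w$, (\ref{eq:new}) need not be the smaller bound; interleaving the two algorithms gives the better of the two on every tape.

Several ingredients are borrowed. We use the path model of the Hessian from~\cite{GM}. Summarizing subgraphs along a tree decomposition is a standard technique for path problems~\cite{CZ}. Expressing rows of a matrix through a few retained rows is the skeletonization used for hierarchically semiseparable matrices~\cite{MaRo,CGP}, and such representations can also be built from matrix-vector products~\cite{LM}. Expanding one in full, however, takes $\Omega(n^2)$ time. Output-linear enumeration on trees is known for Boolean queries~\cite{Bag,ABMN}, where nothing cancels, and our deterministic variant adapts the jump pointers of~\cite{ABMN}. The main new step is a random choice of the retained rows under which each row is used only $O(w)$ times on average. Its analysis resembles that of random eviction in paging~\cite{RS}.

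Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:model} divides the graph model into clusters, and Section~\ref{sec:rec} derives a recurrence between Hessian rows. The algorithm is developed and analyzed in Section~\ref{sec:alg} and compared with earlier methods in Section~\ref{sec:comp}. Section~\ref{sec:high} treats higher derivatives, and the last section lists open questions.

\section{Preliminaries: tapes, paths and width}\label{sec:prelim}

We follow the indexing of~\cite{GW,GM}. A \emph{tape} for $f\colon\R^n\to\R$ has nodes $N=\{1-n,\ldots,\ell\}$. The nodes of $I=\{1-n,\ldots,0\}$ hold the independent variables, $v_i=x_i$. Each node $i\ge1$ holds $v_i=\phi_i(v_j)_{j\prec i}$, where $\phi_i$ is unary or binary and twice continuously differentiable, and $j\prec i$ implies $j<i$. The result is $f(x)=v_\ell$. The \emph{computational graph} $G$ has an arc $(j,i)$ whenever $j\prec i$. We assume that every independent variable is used, so $n\le2\ell$. The assignment to $v_i$ is called \emph{statement} $i$, and it \emph{mentions} node $i$ and the predecessors of $i$.

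Fix the point $x$ and write $H=f''(x)$. Let $h_i$ be the number of nonzero entries in row $i$ of $H$, and let $h=\sum_i h_i$. Arithmetic is exact. A field operation, a test for zero, an operation on indices, and the evaluation of a $\phi_i$ with its derivatives each cost $O(1)$. So does a uniform random choice from a list.

The adjoints $\bar v_i=\partial f/\partial v_i$ are obtained in time $O(\ell)$ by a reverse sweep. They determine a weighted acyclic multigraph $\Gamma$, with vertices $i$ and $\bar\imath$ for $i\in N$, and \emph{terminals} $\sigma_i$ and $\tau_i$ for $i\in I$. Each arc of $\Gamma$ is owned by one statement.
\begin{itemize}
\item Statement $i\in I$ owns $(\sigma_i,i)$ and $(\bar\imath,\tau_i)$, both of weight $1$.
\item Statement $i\ge1$ owns $(j,i)$ and $(\bar\imath,\bar\jmath)$, of weight $\partial\phi_i/\partial v_j$, for each $j\prec i$. For each ordered pair $j,k\prec i$, with $j=k$ allowed, it also owns the \emph{nonlinear arc} $(j,\bar k)$, of weight $\bar v_i\,\partial^2\phi_i/\partial v_j\partial v_k$.
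\end{itemize}
The weight of a path is the product of the weights of its arcs, and $\pi(u,v)$ denotes the total weight of the paths from $u$ to $v$. Apart from the terminals and the splitting of nonlinear arcs among their owners, $\Gamma$ is the gradient graph of~\cite[Section~3]{GM}. The path formula given there reads
\begin{equation}\label{eq:path}
H_{ij}=\pi(\sigma_i,\tau_j),\qquad i,j\in I.
\end{equation}

A \emph{tree decomposition} of $G$ is a tree whose vertices are subsets of $N$, called bags. The two ends of each arc must lie in a common bag, and the bags containing any given node must form a nonempty subtree. The \emph{width} is the largest bag size minus one, and the \emph{treewidth} is the least possible width. Unless otherwise stated, we are given a decomposition with $O(\ell)$ bags and width at most $w$, where $w\ge1$. If $w>n$, then $n$ Hessian-vector products compute $H$ within all the bounds claimed below. We therefore assume $w\le n$.

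One decomposition can be read off the tape. For $i=1,\ldots,\ell$, put in bag $i$ the nodes mentioned both by one of the statements $1,\ldots,i$ and by one of the statements $i,\ldots,\ell$. Thus $w$ may always be taken to be at most the working storage of the program, where an independent variable occupies storage only between its first and last use.

\section{Clustered graph model}\label{sec:model}

For $V\subseteq N$, the \emph{boundary} $\partial V$ is the set of nodes mentioned both by a statement in $V$ and by a statement outside $V$. Directly from the definition,
\begin{equation}\label{eq:bd}
\partial(N\setminus V)=\partial V,\qquad \partial(V\cup V')\cup\partial(V\setminus V')\subseteq\partial V\cup\partial V'.
\end{equation}
A \emph{cluster tree} is a rooted binary tree whose leaves carry disjoint, possibly empty, sets with union $N$. Its vertices are called \emph{clusters}, and each cluster that is not a leaf has two children. We write $V_t$ for the union of the sets carried by the leaves in the subtree of $t$, and $I_t=V_t\cap I$.

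\begin{proposition}\label{prop:tree}
The following cluster trees, with all their boundaries, can be built in time $O(w\ell)$:
\begin{enumerate}
\item[(a)] a \emph{fine tree}, whose leaves are single statements, with $|\partial V_t|\le3(w+1)$ for all $t$;
\item[(b)] a \emph{coarse tree}, with $O(n/w)$ clusters, $|\partial V_t|\le9(w+1)$ for all $t$, and $|I_t|<2w$ for all leaves $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Root the decomposition and attach each statement $i$, as a new leaf, to a bag containing $i$. Make the tree binary by duplicating bags. For a bag $X$, let $X^+$ consist of $X$ and the predecessors of its nodes, so $|X^+|\le3(w+1)$. We have $j\in X^+$ exactly when $X$ contains $j$ or a successor of $j$. These bags form a subtree, because the subtree of each successor meets that of $j$. Hence a node mentioned both by a statement below $X$ and by a statement not below $X$ belongs to $X^+$. The boundary of a single statement has at most three nodes. It remains to delete subtrees without statements and to suppress vertices with one child.

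(b) Traverse the fine tree from the leaves up. Let $\rho(t)$ count the members of $I_t$ that lie in no marked cluster strictly below $t$, and mark $t$ if $\rho(t)\ge w$. Each child contributes less than $w$ to $\rho(t)$, so $\rho(t)<2w$ for all $t$. At most $n/w$ clusters are marked. Now also mark the root and the lowest common ancestors of all pairs of marked clusters. This leaves $O(n/w)$ marks.

For a marked $t$, the subtree of each child contains at most one maximal marked cluster. Let $Q_t$ be $V_t$ minus the sets of these at most two clusters. Then $|Q_t\cap I|\le\rho(t)<2w$. The sets $Q_t$ are the leaves of the coarse tree. We form $V_t$ by joining the maximal marked clusters below $t$, if there are two, and then joining the result, if any, with $Q_t$. Every set obtained is a Boolean combination of at most three fine clusters, so (\ref{eq:bd}) bounds its boundary.

To find the boundaries, store with each $j\in\partial V_t$ the number of statements in $V_t$ that mention $j$. Scan the statements at the leaves, add the counts at each join, and drop $j$ when its count reaches its total. A join costs $O(w)$.
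\end{proof}

Let $E(V)$ be the set of arcs of $\Gamma$ owned by statements in $V$, and let $S(V)=\{j,\bar\jmath: j\in\partial V\}$. A vertex incident both to an arc in $E(V)$ and to an arc outside $E(V)$ belongs to $S(V)$. A path can therefore enter or leave $E(V)$ only at a vertex of $S(V)$.

For $K\subseteq V\cap I$, put $X(V,K)=S(V)\cup\{\sigma_i,\tau_i:i\in K\}$. The \emph{summary} $M[V,K]$ is the square matrix indexed by $X(V,K)$ whose $(u,v)$ entry is the total weight of the nonempty paths from $u$ to $v$ with all arcs in $E(V)$ and no interior vertex in $X(V,K)$. Terminals are never interior vertices, and $S(N)$ is empty. By (\ref{eq:path}), the summary $M[N,K]$ thus contains the principal submatrix $H_{K,K}$.

\begin{proposition}\label{prop:sum}
Let $V$ and $V'$ be disjoint, and suppose that $X(V,K)$ and $X(V',K')$ have $O(w)$ elements.
\begin{enumerate}
\item[(a)] Given $E(V)$ in topological order, $M[V,K]$ can be computed in time $O(w|V|+w^2)$.
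\item[(b)] For any $K''\subseteq K\cup K'$, the summary $M[V\cup V',K'']$ can be computed from $M[V,K]$, $M[V',K']$ and $\partial(V\cup V')$ in time $O(w^3)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For each $u\in X(V,K)$, make one forward sweep over $E(V)$ starting from $u$, skipping arcs whose tail is in $X(V,K)\setminus\{u\}$.

(b) Let $X=X(V,K)\cup X(V',K')$. Let $M$ be the matrix of total weights of the nonempty paths in $E(V\cup V')$ that join vertices of $X$ and have no interior vertex in $X$. Such a path lies entirely in $E(V)$ or entirely in $E(V')$. A vertex of $S(V')$ corresponds to a node mentioned outside $V$, so if it is incident to $E(V)$, it is in $S(V)$. Hence all vertices of $X$ incident to $E(V)$ belong to $X(V,K)$, and likewise for $V'$. It follows that $M$ is the sum of the two given summaries, padded with zeros.

By (\ref{eq:bd}), $X(V\cup V',K'')\subseteq X$. Remove the other vertices $s$ from $X$ one at a time, each time adding $M_{us}M_{sv}$ to every remaining entry $M_{uv}$. Since $\Gamma$ is acyclic, this adds exactly the paths that become admissible when $s$ leaves $X$. There are $O(w)$ removals, each of cost $O(w^2)$.
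\end{proof}

We call the operation in (b) \emph{gluing}. The topological orders needed in (a) are obtained for all leaves in time $O(\ell)$, by distributing one sorted list of the arcs of $\Gamma$ among them.

\section{Hessian recurrence}\label{sec:rec}

A variable inside a cluster interacts with outside variables only through the boundary. To make this precise, write $S_t=S(V_t)$. The \emph{signature} of $i\in I_t$ is the vector $a_t(i)\in\R^{S_t}$ whose component $s$ is the total weight of the paths from $\sigma_i$ to $s$ with no interior vertex in $S_t$. These paths start in $E(V_t)$ and cannot leave it. Thus $a_t(i)$ can be read from $M[V_t,K]$ whenever $i\in K$.

\begin{proposition}\label{prop:fact}
If $i\in I_t$ and $j\in I\setminus I_t$, then
\[H_{ij}=\sum_{s\in S_t}a_t(i)_s\,\pi(s,\tau_j).\]
\end{proposition}

\begin{proof}
A path from $\sigma_i$ to $\tau_j$ has its first arc in $E(V_t)$ and its last arc outside, so it meets $S_t$. Cut it at its first vertex $s\in S_t$. The first piece is counted in $a_t(i)_s$ and the second in $\pi(s,\tau_j)$. Conversely, any two such pieces concatenate to a path, since $\Gamma$ is acyclic. Now apply (\ref{eq:path}).
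\end{proof}

The factors $\pi(s,\tau_j)$ do not depend on $i$. A linear relation among signatures is therefore a relation among the outside parts of the corresponding rows.

\begin{corollary}\label{cor:rec}
Let $C\subseteq I_t$ and $\sum_{i\in C}\gamma_i a_t(i)=0$. If $r\in C$ and $\gamma_r\ne0$, then
\begin{equation}\label{eq:rec}
H_{rj}=-\sum_{i\in C\setminus\{r\}}\frac{\gamma_i}{\gamma_r}H_{ij}\qquad\mbox{for all }j\in I\setminus I_t.
\end{equation}
\end{corollary}

\section{An output-sensitive Hessian algorithm: \np}\label{sec:alg}

\subsection{Development}

We work on the coarse tree, where signatures have at most $\kappa=18(w+1)$ components. Among more than $\kappa$ variables of a cluster there is always a relation. One variable can then be set aside, to be recovered later from (\ref{eq:rec}). Going up the tree, we set all the variables aside in this way. We then bring them back in the opposite order. Formula (\ref{eq:rec}) says nothing about columns inside the cluster, and these entries are supplied by small dense blocks.

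\medskip
\noindent\textbf{Algorithm \np.}
\begin{enumerate}
\item \texttt{Reducing.} Visit the clusters $t$ in postorder.
\begin{enumerate}
\item Define the \emph{front} $F_t$ to be $I_t$ if $t$ is a leaf, and $K_{t_1}\cup K_{t_2}$ if $t$ has children $t_1,t_2$. Compute $M[V_t,F_t]$ by Proposition~\ref{prop:sum}, and set $K\leftarrow F_t$.
\item While the signatures $a_t(i)$, $i\in K$, are linearly dependent, take a nonzero $\gamma$ with $\sum_{i\in K}\gamma_i a_t(i)=0$. Choose $r$ \emph{uniformly at random from the support of $\gamma$}. Put the record $(t,r,\gamma)$ on a stack and remove $r$ from $K$.
\item Set $K_t\leftarrow K$.
\end{enumerate}
\item \texttt{Creating.} Visit the clusters from the root down and compute $M[N\setminus V_t,\emptyset]$. At the root this matrix is empty. Elsewhere it is obtained by gluing the corresponding matrix of the parent with the summary of the sibling. Glue it with $M[V_t,F_t]$ to obtain $M[N,F_t]$, and store the block $H_{F_t,F_t}$.
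\item \texttt{Pushing.} Start with $D=\emptyset$ and an empty list for each row. Pop the records $(t,r,\gamma)$ one at a time, and do the following for each.
\begin{enumerate}
\item For each $i\ne r$ with $\gamma_i\ne0$, scan the list of row $i$. For each of its entries $H_{ij}$ with $j\notin F_t$, add $-(\gamma_i/\gamma_r)H_{ij}$ to an initially zero accumulator for $H_{rj}$.
\item For $j\in F_t\cap(D\cup\{r\})$, copy $H_{rj}$ from the stored block.
\item Append each nonzero value $H_{rj}$ found in (a) or (b) to the list of row $r$ and, if $j\ne r$, to the list of row $j$. Add $r$ to $D$.
\end{enumerate}
\end{enumerate}

The signatures of $K_t$ are independent, so
\begin{equation}\label{eq:size}
|K_t|\le\kappa,\qquad |F_t|\le2\kappa.
\end{equation}
At the root the signatures lie in the zero space, and no variable is retained. Every variable is therefore removed exactly once, and there are $n$ records.

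\begin{proposition}\label{prop:correct}
Whatever the random choices, after each record is processed the lists hold exactly the nonzero entries of $H_{D,D}$. In particular, the algorithm returns the nonzero entries of $H$.
\end{proposition}

\begin{proof}
We use induction on the records. When $(t,r,\gamma)$ is popped, $D$ consists of the variables removed after $r$. These include all other members of the support of $\gamma$. A variable in $I_t\setminus F_t$ was removed at a proper descendant of $t$, hence before $r$. Thus every $j\in D\setminus F_t$ lies outside $I_t$. For such $j$, formula (\ref{eq:rec}) applies, and by induction step 3(a) adds precisely its nonzero terms. Step 3(b) supplies the other columns in $D\cup\{r\}$. Since $H$ is symmetric, step 3(c) restores the assertion.
\end{proof}

\subsection{Example}

Correctness holds for any choice of $r$ in the support of $\gamma$, but the running time depends on this choice. Consider
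\[f=(p+q)(y_1+\cdots+y_m)+(q+x_1+\cdots+x_m)\,z.\]
For simplicity, take nested clusters that grow by one variable at a time, the $j$th computing $p+q$ and $q+x_1+\cdots+x_j$. These two values form its boundary. Omitting the mirror components, which vanish, the signatures are
\[a(p)=(1,0),\qquad a(q)=(1,1),\qquad a(x_1)=\cdots=a(x_j)=(0,1).\]
Rows $p$ and $q$ of the Hessian have at least $m$ nonzero entries each, while row $x_j$ has one.

Suppose that we always remove the newcomer $x_j$, using $a(x_j)=a(q)-a(p)$. The pushing phase then subtracts the two long rows $m$ times and spends $\Theta(m^2)$ operations, nearly all of them on entries that cancel. The random rule instead removes $p$ or $q$ with probability $2/3$ whenever this relation occurs. From then on, the relations in these clusters have the form $a(x_j)=a(x_k)$ and involve only short rows.

\subsection{\np\ complexity bounds}

\subsubsection{Expected time}

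The behavior seen in the example is general. Let $\lambda_i$ be the number of records whose relation has $i$ in its support.

\begin{proposition}\label{prop:load}
For every $i\in I$, $\mathbb{E}\,\lambda_i\le2\kappa$.
\end{proposition}

\begin{proof}
Let $A_k$ be the event that $i$ is in the support of the $k$th relation, and $B_k$ the event that $i$ is the $k$th variable removed. The relation is fixed before $r$ is drawn, and by (\ref{eq:size}) its support has at most $2\kappa$ elements. Hence $\Pr(B_k)\ge\Pr(A_k)/(2\kappa)$. The events $B_k$ are disjoint, so
\[\mathbb{E}\,\lambda_i=\sum_k\Pr(A_k)\le2\kappa\sum_k\Pr(B_k)\le2\kappa.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:main}
Given a tape and a tree decomposition of its computational graph of width at most $w$, \np\ always returns the $h$ nonzero entries of $f''(x)$. Its expected running time is
\[O(w\ell+w^2n+wh).\]
\end{theorem}

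\begin{proof}
Correctness is Proposition~\ref{prop:correct}. The coarse tree costs $O(w\ell)$. Its $O(n/w)$ leaves partition $N$, so their summaries cost $O(w\ell+wn)$ in all. The first two phases perform $O(1)$ gluings per cluster, at a cost of $O(w^3)$ each.

For step 1(b), compute a basis of the space of relations once, in time $O(w^3)$. Take $\gamma$ from this basis. After $r$ is drawn, subtract multiples of $\gamma$ from the other basis vectors to clear their component $r$. They then form a basis of the relations on $K\setminus\{r\}$. A removal thus costs $O(w^2)$. The first two phases consequently take time $O(w\ell+w^2n)$ for all random choices.

In the third phase we keep the accumulators in one array of length $n$, with a list of the positions touched, so that reading and clearing it costs no more than filling it~\cite{Gus}. Marking the members of $F_t$ costs $O(w)$ per record. By Proposition~\ref{prop:correct}, the list of row $i$ never has more than $h_i$ entries. The phase therefore takes time
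\[O\Big(wn+\sum_{i\in I}\lambda_ih_i\Big).\]
The numbers $h_i$ depend only on $f$ and $x$, not on the random choices. By Proposition~\ref{prop:load}, the expectation of the sum is at most $2\kappa h$.
\end{proof}

\subsubsection{Deterministic time}

Randomness can be avoided at the price of one more factor $w$ in two of the terms. Instead of spreading the work over the rows, we locate nonzero entries before descending to them.

\begin{theorem}\label{thm:det}
Under the hypotheses of Theorem~\ref{thm:main}, the nonzero entries of $f''(x)$ can be computed deterministically in time $O(w\ell+w^3n+w^2h)$.
\end{theorem}

\begin{proof}
Run the first two phases with any fixed rule for choosing $r$. Removals preserve the span of the signatures. In time $O(w^3)$ per cluster we can therefore express each $a_t(i)$, $i\in F_t$, in the basis formed by the signatures of $K_t$. If $t$ is a leaf, call the resulting row of coefficients $b_t(i)$. If $c$ is a child of $t$, collect the rows for $i\in K_c$ in a $K_c\times K_t$ matrix $T_c$, and define $b_t(i)=b_c(i)T_c$ for all $i\in I_c$. Proposition~\ref{prop:fact} and induction give
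\begin{equation}\label{eq:nested}
H_{ij}=b_t(i)\,H_{K_t,j}\qquad(i\in I_t,\ j\notin I_t).
\end{equation}
Most of the rows $b_t(i)$ will never be formed.

A \emph{query} $(t,y)$, with $y\in\R^{K_t}$, asks for all the nonzero numbers $b_t(i)y$, $i\in I_t$. We claim that, after $O(w^4)$ preparation per cluster, a query with $g$ answers takes time $O(w^2(1+g))$.

\emph{Preparation.} Order $I$ by reading the leaves from left to right, so that each $I_t$ is an interval. Let $L_t$ consist of those $i\in I_t$ for which $b_t(i)$ is not in the span of the earlier rows $b_t(i')$, $i'\in I_t$. Define $L'_t$ in the same way using later rows. Each set has at most $\kappa$ elements. Multiplication by $T_c$ preserves linear relations, so $L_t\subseteq L_{t_1}\cup L_{t_2}$ when $t$ has children $t_1,t_2$. For the same reason, every initial segment of the rows is spanned by its members in $L_{t_1}\cup L_{t_2}$. Gaussian elimination on these members finds $L_t$ and its rows $b_t(i)$ in time $O(w^3)$. The same holds for $L'_t$.

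For each pair of indices in $L_t\cup L'_t$, equal or not, tabulate the lowest cluster containing both. This is either $t$ or an entry in the table of a child. Fewer than $4\kappa$ distinct clusters $q$ occur, as they are lowest common ancestors of at most $2\kappa$ leaves. For each of them store the product $T_{q,t}$ of the matrices along the path from $q$ up to $t$, so that $b_t(i)=b_q(i)T_{q,t}$ for $i\in I_q$. It is the identity if $q=t$, and otherwise equals $T_{q,c}T_c$ for a child $c$. The total is $O(w^4)$ per cluster.

\emph{Queries.} If $(t,y)$ has any answer, its first answer has index in $L_t$ and its last has index in $L'_t$. Evaluate $b_t(i)y$ on these sets, and stop if all values vanish. Otherwise look up the lowest cluster $q$ containing the first and last answers. All answers lie in the interval $I_q$. Put $y'=T_{q,t}y$. If $q$ is a leaf, evaluate its fewer than $2w$ rows on $y'$. If not, make the queries $(c,T_cy')$ for both children $c$ of $q$. Each has an answer, by the choice of $q$. The recursion tree is thus a full binary tree with at most $\max\{1,g\}$ leaves, and each call costs $O(w^2)$. This proves the claim.

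\emph{Output.} Entries with both indices in one leaf are in a stored block. Every other entry belongs, up to transposition, to exactly one block $H_{I_{t_1},I_{t_2}}$ with $t_1,t_2$ siblings. For each $j\in K_{t_2}$, the vector $H_{K_{t_1},j}$ is stored at their parent. Make the query $(t_1,H_{K_{t_1},j})$. By (\ref{eq:nested}), these queries list the nonzero entries of $H_{I_{t_1},K_{t_2}}$. For each row $i$ that occurs, make the query $(t_2,H_{K_{t_2},i})$. By (\ref{eq:nested}) and symmetry, it lists row $i$ of the whole block, and rows that did not occur are zero. A block with $g$ nonzero entries costs $O(w^3+w^2g)$. Summing over the $O(n/w)$ clusters completes the proof.
\end{proof}

For each fixed $w$, Bodlaender's algorithm~\cite{Bod} finds in linear time a tree decomposition of width at most $w$, whenever one exists. This removes the need to supply one.

\begin{corollary}\label{cor:linear}
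On any class of tapes of bounded treewidth, the nonzero entries of $f''(x)$ can be computed from the tape and $x$ alone, deterministically, in time $O(\ell+h)$.
\end{corollary}

\section{Comparison with earlier methods}\label{sec:comp}

In \ep, each nonlinear arc at the node being swept causes at most three updates. With the arcs kept in a hash table, its expected time is therefore $O(\ell+\sum_{i=1}^{\ell}d_i^*)$. We may alternate its steps with those of \np\ and stop when either finishes.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the Hessian can be computed in expected time
\[O\Big(\min\Big\{\ell+\sum_{i=1}^{\ell}d_i^*,\ \ w\ell+w^2n+wh\Big\}\Big).\]
\end{corollary}

This bound is never larger than (\ref{eq:old}). We now show that the gain from its second term cannot be obtained by better data structures, a better coloring, or a better elimination order. By \emph{vertex elimination} we mean removing the vertices $i$ and $\bar\imath$, $i\ge1$, from $\Gamma$ in some order, with the update used in the proof of Proposition~\ref{prop:sum}(b). The long chain in the first example below is a device also used in~\cite[Example~2.2]{BK}.

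\begin{proposition}\label{prop:sep}
There are two families of tapes with $h=O(\ell)$ and bounded treewidth, on which Corollary~\ref{cor:linear} gives time $O(\ell)$, with the following properties.
\begin{enumerate}
\item[(a)] The first has treewidth at most two. For every valid ordering of its statements, \ep\ pushes $\Omega(\ell^2)$ arcs of nonzero weight, and the expression in (\ref{eq:old}) is $\Omega(\ell^3)$. Moreover, $\Omega(\sqrt\ell)$ products are needed to determine a symmetric matrix with the pattern of $H$. At one sweep of the tape per product, this costs $\Omega(\ell^{3/2})$.
\item[(b)] The second has treewidth at most four, and every vertex elimination order makes $\Omega(\ell^2)$ nonzero updates.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $m=k^2$, $u_0=y$ and $u_j=\sin u_{j-1}$ for $j=1,\ldots,m$. Evaluate
\[f=x_1u_m+\cdots+x_mu_m+(z_1+\cdots+z_k)^2\]
as written, at a point with $y=0$. Then $\ell=\Theta(m)$ and $h\le3m+1$. Deleting $u_m$ from the underlying undirected graph leaves a forest, so the treewidth is at most two.

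Node $u_m$ is swept after all the products $x_iu_m$. It then has a nonlinear arc of weight $1$ to each $x_i$. These $m$ arcs are pushed through each of $u_m,\ldots,u_1$, keeping weight $1$. This makes $m^2$ pushes, with $d^*\ge m$ and $\sum_i d_i^*\ge m^2$.

The pattern of $H$ has a full $k\times k$ block. Given fewer than $k$ vectors, there is a nonzero $v$, supported on this block's indices, that is orthogonal to all of them. Products with these vectors cannot distinguish $H$ from $H+vv^T$.

(b) Let $m\ge2$ and evaluate
\[f=(y+x_1+\cdots+x_m)^2-(x_1+\cdots+x_m)^2\]
with two running sums: $A_0=y$ and $A_j=A_{j-1}+x_j$; $B_1=x_1$ and $B_j=B_{j-1}+x_j$. Here $\ell=\Theta(m)$ and $h=2m+1$. Take the bag $\{y,x_1,A_1\}$, then the bags $\{A_{j-1},B_{j-1},x_j,A_j,B_j\}$ for $j=2,\ldots,m$, and finally a bag with $A_m$, $B_m$, their squares and $f$. They form a decomposition of width four.

For every $i,j$, exactly two paths from $x_i$ to $\bar x_j$ have nonzero weight. One passes through $A_m$ and has weight $2$; the other passes through $B_m$ and has weight $-2$. Their interiors are nonempty and disjoint. Eliminating a vertex adds to the arc $(x_i,\bar x_j)$ the weights of the paths for which it is the last remaining interior vertex. The two weights thus arrive at different steps, and each of the $m^2$ arcs receives a nonzero update.
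\end{proof}

\section{Derivatives of higher order}\label{sec:high}

Gower and Gower~\cite{GG} extended the reverse approach of~\cite{GM} to higher derivatives. Our method also extends, with monomials taking the place of variables. Fix $d\ge1$, and suppose that each $\phi_i$ is $d$ times continuously differentiable, with derivatives available in time $O(1)$. Let $P(\xi)=\sum_\alpha P_\alpha\,\alpha$ be the Taylor polynomial of degree $d$ of $f(x+\xi)-f(x)$, where $\alpha$ ranges over monomials in $\xi$. Let $h^{(d)}$ be the number of its nonzero terms.

\begin{theorem}\label{thm:high}
Fix $w$ and $d$. On tapes of treewidth at most $w$, all nonzero partial derivatives of $f$ at $x$ of orders $1,\ldots,d$ can be listed, without error, in expected time $O(\ell+h^{(d)})$.
\end{theorem}

\begin{proof}
Constants in this proof depend on $w$ and $d$. We find a decomposition by~\cite{Bod} and use the fine tree. Write $|\alpha|$ for the degree of $\alpha$, and $\equiv$ for equality up to terms of degree greater than $d$.

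\emph{Generators.} Call $\partial V_t\setminus V_t$ the inputs of $t$ and $(\partial V_t\cup\{\ell\})\cap V_t$ its outputs. Displace each input $j$ by a new variable $\eta_j$, displace each $i\in I_t$ by $\xi_i$, and execute only the statements of $V_t$. We define a tuple $u_t$ of $O(1)$ polynomials in $(\xi_i)_{i\in I_t}$, without constant terms. We also compute, for each output $o$, a polynomial $G_{t,o}(U,\eta)$ such that the Taylor polynomial of the displacement of $v_o$ is $\equiv G_{t,o}(u_t,\eta)$. It has no constant term and involves $\eta_j$ only for $j<o$. The tuples $u_t$ are never expanded.

For a leaf $i\in I$, take $u_t=(\xi_i)$ and $G_{t,i}=U$. For a leaf $i\ge1$, take the empty tuple and the Taylor polynomial of the displacement of $\phi_i$. Now let $t$ have children $t_1,t_2$, with formal tuples $U_1,U_2$. Go through the outputs of both children in increasing order. In the polynomial of each, replace every $\eta_j$ with $j\in V_t$ by the polynomial already obtained for $j$, which is an earlier output of the other child. Discard terms of degree greater than $d$; this is valid because nothing substituted has a constant term. For each output $o$ of $t$, write the result as
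\[\sum_\theta\big(c_{o\theta}+\Psi_{o\theta}(U_1,U_2)\big)\,\theta,\qquad c_{o\theta}\in\R,\quad\Psi_{o\theta}(0,0)=0.\]
Here $\theta$ ranges over the monomials of degree at most $d$ in the $\eta_j$, for inputs $j<o$ of $t$. Let $u_t$ consist of the polynomials $\Psi_{o\theta}(u_{t_1},u_{t_2})$, and put $G_{t,o}=\sum_\theta(c_{o\theta}+U_{o\theta})\theta$. The length of $u_t$ is bounded in terms of $|\partial V_t|$ and $d$ alone, so each cluster costs $O(1)$. At the root, $u_t$ is a single polynomial, and $u_t\equiv P$.

\emph{Signatures.} Composing the polynomials $\Psi$ from $t$ up to the root shows that
\[P\equiv\sum_{|\mu|\le d}u_t^\mu\,Q_{t,\mu},\]
where $\mu$ is a multi-index and $Q_{t,\mu}$ involves only variables outside $I_t$. For a monomial $\alpha$ in the variables of $I_t$, with $|\alpha|\le d$, let $a_t(\alpha)$ list the coefficients of $\alpha$ in the polynomials $u_t^\mu$, $|\mu|\le d$. If $\beta$ is a monomial in the other variables and $|\alpha|+|\beta|\le d$, then
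\begin{equation}\label{eq:high}
P_{\alpha\beta}=\sum_\mu a_t(\alpha)_\mu\,(Q_{t,\mu})_\beta.
\end{equation}
Also, $u_t^\mu$ is $\equiv$ a known linear combination of the products $u_{t_1}^{\mu_1}u_{t_2}^{\mu_2}$ with $|\mu_1|+|\mu_2|\le d$. For monomials $\alpha_1,\alpha_2$ in the variables of the two children, $a_t(\alpha_1\alpha_2)$ can therefore be computed from $a_{t_1}(\alpha_1)$ and $a_{t_2}(\alpha_2)$ in time $O(1)$.

\emph{Reducing.} At a leaf, let $F_t$ consist of all monomials of degree at most $d$ in the variables of $I_t$, including $1$. Otherwise let it consist of the products $\alpha_1\alpha_2$ of degree at most $d$ with $\alpha_1\in K_{t_1}$ and $\alpha_2\in K_{t_2}$. Apply step 1(b) separately to the monomials of each positive degree, and let $K_t$ be what remains of $F_t$. Signatures have bounded length, so all fronts have size at most some constant $m$, and the phase takes time $O(\ell)$.

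A monomial removed at $t$ occurs in no later front. Indeed, only ancestors of $t$ among the later clusters contain its variables, and it could enter their fronts only by being retained at $t$. The proof of Proposition~\ref{prop:load} therefore applies: each monomial occurs in the support of at most $m$ relations in expectation.

\emph{Pushing.} We maintain a partition of $N$ into active clusters, each with a current set of monomials. A monomial of degree at most $d$ is \emph{available} if its factor in each active cluster belongs to that cluster's current set. A table holds exactly the available monomials with nonzero coefficient in $P$, together with these coefficients.

Initially only the root is active, with its retained set, and the coefficients are read from the signatures. Visit the clusters in reverse postorder. At $t$, undo its removals in reverse order, until the current set is $F_t$. If $t$ is not a leaf, replace it by its children, with current sets $K_{t_1}$ and $K_{t_2}$. This replacement does not change which monomials are available. At the end, all monomials of degree at most $d$ are available.

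Consider undoing the removal of $\alpha$ by a relation $\gamma$ with support $C$. The newly available monomials are the $\alpha\beta$ such that $\beta$ involves only variables outside $I_t$, has all its factors in the current sets, and satisfies $|\beta|\le d-|\alpha|$. Every $\delta\in C\setminus\{\alpha\}$ is in the current set of $t$ and has degree $|\alpha|$. So, among monomials $\beta$ in the outside variables, these are exactly the ones for which $\delta\beta$ is already available. By (\ref{eq:high}),
\[P_{\alpha\beta}=-\sum_{\delta\in C\setminus\{\alpha\}}\frac{\gamma_\delta}{\gamma_\alpha}P_{\delta\beta}.\]

To evaluate these sums, keep for each nonconstant monomial $\delta$ a list of the table entries divisible by it. Store the nonempty lists in a hash table; each entry is in fewer than $2^d$ of them. Scan the list of each $\delta\in C\setminus\{\alpha\}$ and keep the entries whose cofactor $\beta$ has no variable in $I_t$. This test takes time $O(1)$, because $I_t$ is an interval in the order of the leaves. Accumulate the sums by hashing on $\beta$, and insert the nonzero results.

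The list of $\delta$ is never longer than the number $h(\delta)$ of nonzero terms of $P$ divisible by $\delta$, and it is scanned at most $m$ times in expectation. Since $\sum_\delta h(\delta)\le2^dh^{(d)}$, the expected time is $O(\ell+h^{(d)})$. Each partial derivative is the corresponding coefficient of $P$ times a product of factorials.
\end{proof}

\section{Conclusions and future research}

A small boundary in the computational graph forces linear relations among the rows of the Hessian. If the row to be eliminated from each relation is chosen at random, these relations generate the matrix at an expected cost of $O(w)$ per nonzero entry. For bounded treewidth, the Hessian and all derivative tensors of fixed order can consequently be computed in time linear in the sizes of the tape and the answer. Entries that vanish at the current point are not charged, whether they vanish structurally, because a penalty term is inactive, or by cancellation.

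These are operation counts in exact arithmetic, and we report no experiments. Unlike \ep, the new algorithm divides and decides linear dependence. We make no claim about its behavior in floating point. A natural next step is a pivoting rule that controls the multipliers $\gamma_i/\gamma_r$ while preserving Proposition~\ref{prop:load}.

The dependence on $w$ also deserves study. For $w\times w$ matrices $A$ and $B$, the function $(Ax)^T(By)$ has a tape of length $O(w^2)$ and treewidth $O(w)$, and its Hessian contains $A^TB$. Lowering the exponent of $w$ in all three terms of (\ref{eq:new}) would therefore entail subcubic matrix multiplication. We do not know whether the term $w^2n$ can be dropped, or whether (\ref{eq:new}) can be attained deterministically.

\end{document}
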